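# How MaskGIT's Implicit Temperature Compounds: Sharp Amplification Laws in Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of the MaskGIT sampler with Gumbel temperature $\alpha$ approximately raises token probabilities to the power $1+1/\alpha$. Each sharpened token is then fed back to the denoiser. We ask how much this feedback can amplify the bias in the finished sequence, and we determine the worst case up to constants. Consider an exact denoiser, $D$ positions, $S$ symbols and one token per step. The bias $(\log S)/\alpha$ is amplified by $\Theta(\log D)$ in unigram statistics and by $\Theta(D^{(r-1)/2r})$ in $r$-gram statistics for $r\ge2$. In particular, for fixed $S$, MaskGIT asymptotically preserves sentence entropy on all data if and only if $\alpha\gg\log D$. Fixed and greedy orders amplify by $\Theta(\sqrt D)$. A random-window order achieves $\Theta(\log D)$ for every fixed $r$, which is optimal among all orders. We also determine how much randomness an oblivious order needs. Finally, on exchangeable data with a regular prior and any number of tokens per step, $T$ steps temper the token histogram with asymptotic exponent $T^{1/\alpha}$.

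## 1 Introduction

Masked diffusion models generate discrete data by filling in masked positions from estimated one-token conditionals. The MaskGIT sampler (Chang et al., 2022) proposes a token at every masked position and keeps the proposals with the highest noisy confidence.

Hayakawa et al. (2026) showed that a single round of MaskGIT is close to a *choose-then-sample* (CTS) round in which tokens are drawn with exponent $1+1/\alpha$. They attribute MaskGIT's loss of diversity at large step counts to the accumulation of this bias. Their theorem holds the conditionals fixed, so it does not measure the accumulation. In a full run, the denoiser treats sharpened tokens as evidence and shifts its predictions, and the sampler then sharpens the shifted predictions.

This raises two questions: (i) how fast can the bias compound, and (ii) can the unmasking order slow it down? The chain rule for KL divergence bounds the amplification by $O(\sqrt D)$, but it does not distinguish between orders. We find the following worst-case amplification factors, with matching upper and lower bounds for each fixed $r$.

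| Sampler or order | Unigrams | $r$-grams, $r\ge2$ |
|---|---|---|
| MaskGIT, moment sampler, uniform order | $\log D$ | $D^{(r-1)/2r}$ |
| Any fixed order, greedy confidence or margin | $\sqrt D$ | $\sqrt D$ |
| Best possible CTS order | $\log D$ | $\log D$ |

The paper is organized around three contributions.

- In Section 3, we prove the first row (Theorem 2). The upper bound assumes nothing about the data and extends to any small per-step perturbation.
- In Section 4, we prove the other rows (Theorem 4). We also show that an oblivious order needs randomness comparable to the total KL budget of the temperature (Theorem 5).
- In Section 5, we allow parallel unmasking and identify the limiting effect of a whole run on exchangeable data (Theorem 6).

## 2 Preliminaries

Let $q$ be a distribution on $\mathcal S^D$, where $\mathcal S=\{0,\dots,S-1\}$ and $S\ge2$. Write
$$a=1/\alpha,\qquad \delta=a\log S,\qquad p^{[\gamma]}(x)=\frac{p(x)^\gamma}{\sum_y p(y)^\gamma}.$$
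Shannon entropy is denoted by $H$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Samplers

Given the revealed tokens $\boldsymbol x_I$, let $p_i=q_{i|I}(\cdot|\boldsymbol x_I)$ be the exact marginal at a masked position $i$. Until Section 5, $\alpha$ is constant and each step reveals one token. We use the sampler names of Hayakawa et al. (2026).

- **MaskGIT** draws independent $x_i\sim p_i$ and standard Gumbel variables $\xi_i$. It keeps the proposal maximizing $\log p_i(x_i)+\alpha\xi_i$.
- **Moment** chooses $i$ with probability proportional to $\sum_xp_i(x)^{1+a}$ and draws $x_i\sim p_i^{[1+a]}$.
- **Temp** chooses $i$ uniformly and draws $x_i\sim p_i^{[1+a]}$.
- **Random** chooses $i$ uniformly and draws $x_i\sim p_i$.

A *tempered CTS sampler* chooses $i$ by any rule and then draws $x_i\sim p_i^{[1+a]}$. The rule may depend on $q$, the history and fresh randomness. Its untempered version draws from $p_i$ and outputs exactly $q$ (Hayakawa et al., 2026, Proposition 3). All error in this setting therefore comes from the temperature. None of these samplers leaves the support of $q$.

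### 2.2 Statistics of the output

Let $D\ge2r$ and $n=D-r+1$. An *$r$-gram statistic* is a function
$$F(\boldsymbol x)=\frac1n\sum_{i=1}^nf_i(x_i,\dots,x_{i+r-1}),\qquad f_i:\mathcal S^r\to[0,1].$$
Token frequencies and local repetition rates are examples. We call $\{i,\dots,i+r-1\}$ the $i$-th *window*. The worst-case distortion of a sampler is
$$\mathcal E_r=\sup_{q,F}\ W_1\big(F(\boldsymbol x^{\rm out}),F(\boldsymbol x)\big),\qquad \boldsymbol x\sim q.$$
Here $\boldsymbol x^{\rm out}$ is the sampler's output and $W_1$ is the Wasserstein distance between the two laws, with the $\ell_1$ metric for vectors. All our lower bounds already hold for the difference of the means.

## 3 Amplification of the implicit temperature

We begin with the idea. Under Random, the revealed positions are a uniform sample from the finished sequence, whatever $q$ is. The average of a unigram statistic over the revealed positions thus moves by about $m^{-1/2}$ between steps $m$ and $2m$.

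By step $2m$, MaskGIT has departed from Random by $O(\delta^2m)$ in KL divergence. This can shift a subgaussian quantity by $O(\delta\sqrt m)$ times its scale. Each doubling of $m$ therefore contributes $O(\delta)$, and there are $\log_2D$ doublings.

For $r\ge2$, complete windows first appear at around step $D^{1-1/r}$. Until then, the revealed tokens give no direct sample of the statistic, and the KL budget accumulates unchecked. This suggests the factors
$$\Lambda_1(D)=\log D,\qquad \Lambda_r(D)=D^{(r-1)/2r}\quad(r\ge2).$$

**Proposition 1 (Stability near the uniform order).** *Let $Q_m$ be the law of the first $m$ position–token pairs under Random, and let $P_m$ be their law under any other sampler. Suppose that $D_{\rm KL}(P_m\|Q_m)\le\kappa m$ for all $m\le D$. Then every $r$-gram statistic satisfies*
$$W_1\big(F(\boldsymbol x^{\rm out}),F(\boldsymbol x)\big)\le C\sqrt{r\kappa}\,\Lambda_r(D).$$
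*For the joint law of $d$ such statistics, the bound is multiplied by $d$.*

The proof is in Appendix B.1. The proposition also covers a learned denoiser run in uniform order, provided its expected reverse KL error at each step of its own trajectory is at most $\kappa$. Our main theorem says that temperature alone attains the bound.

**Theorem 2 (Sharp amplification law).** *For each of MaskGIT, Moment and Temp, and for all $S\ge2$, $\alpha>0$, $r\ge1$ and $D\ge2r$,*
$$\frac cr\min\{1,\delta\Lambda_r(D)\}\ \le\ \mathcal E_r\ \le\ C\sqrt r\,\min\{1,\delta\Lambda_r(D)\}.$$

See Appendix B.2. The critical Gumbel temperature is thus $\log S$ times $\log D$ for unigrams, $D^{1/4}$ for bigrams and $D^{1/3}$ for trigrams.

Hayakawa et al. (2026) measure diversity by the *sentence entropy* $H(\hat\theta(\boldsymbol x))$, where $\hat\theta(\boldsymbol x)$ is the normalized token histogram. For this metric we obtain an exact criterion, proved in Appendix B.3.

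**Corollary 3 (Threshold for sentence entropy).** *Fix $S$, and let $D\to\infty$ with $\alpha=\alpha_D$. For MaskGIT,*
$$\sup_q\big|\mathbb EH(\hat\theta(\boldsymbol x^{\rm out}))-\mathbb EH(\hat\theta(\boldsymbol x))\big|\to0\quad\Longleftrightarrow\quad\frac{\alpha_D}{\log D}\to\infty.$$

## 4 Towards orders that amplify less

### 4.1 Fixed, greedy and random-window orders

The polynomial factors in Theorem 2 arise because complete windows appear late. The *random-window order* removes this delay. It draws a uniform permutation of the $n$ windows and visits them in turn, revealing the still-masked positions of each one from left to right.

We compare it with fixed orders, such as the left-to-right and Halton orders (Besnier et al., 2025). We also consider the two *greedy* rules that maximize the top probability or the margin between the top two probabilities (Kim et al., 2025).

**Theorem 4 (Optimal and worst orders).** *The following hold for tempered CTS samplers.*

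1. *Every selection rule has $\mathcal E_r\ge\frac cr\min\{1,\delta\log D\}$.*
2. *The random-window order has $\mathcal E_r\le C\sqrt r\,\delta\log D$.*
3. *Every selection rule has $\mathcal E_r\le C\delta\sqrt D$. Every fixed order and both greedy rules have $\mathcal E_r\ge\frac cr\min\{1,\delta\sqrt D\}$.*

The proof is in Appendix B.4. In part 3, the data distribution is chosen after the order. For a given pair $(q,F)$, the proof of part 2 also bounds the average error of a random-window order that is drawn once and then frozen.

### 4.2 How much randomness does an order need?

Call an order *oblivious* if it is a random permutation drawn before sampling, from a law that does not depend on $q$. Let $b$ be the entropy of that law.

**Theorem 5 (Randomness must match the KL budget).** *Let $S\ge3$ and $\delta\le1$.*

1. *If $b+1\le c\delta^2D$, the tempered CTS sampler has $\mathcal E_1\ge2/5$.*
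2. *For each $r$, some oblivious order with $b\le C(\delta^2D+\log D)$ has $\mathcal E_r\le C\sqrt r\,\delta\log D+C/D$.*

See Appendix B.5. When $\sqrt{\log D/D}\le\delta\ll1/\log D$, vanishing distortion therefore takes $\Theta(\delta^2D)$ nats of randomness. A random cyclic shift of the Halton order supplies at most $\log D$.

## 5 Dependence on the number of steps

Now let $D=kT$. In each of $T$ rounds, MaskGIT keeps the $k$ highest-scoring proposals, and Random keeps $k$ uniformly chosen ones.

We consider bag-of-words data: draw $\theta\sim\nu$ from the probability simplex, then draw the tokens independently from $\theta$. Call $\nu$ *regular* if its density with respect to some Dirichlet law is bounded above and away from zero.

**Theorem 6 (A full run has exponent $T^{1/\alpha}$).** *Fix $S$ and a regular $\nu$. Take any sequence of parameters $(k,T,\alpha)$ with $T\to\infty$ and $T^{1/\alpha}\to\gamma\in[1,\infty)$. Then the output histograms satisfy*
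$$W_1\Big(\hat\theta_{\rm MaskGIT},\ \hat\theta_{\rm Random}^{\,[\gamma]}\Big)\to0.$$
*The same holds if round $j$ uses the Gumbel temperature $\alpha(1-j/T)$.*

The proof is in Appendix B.6. In this limit the one-round exponent $1+1/\alpha$ tends to one, while the exponent of the full run can be any $\gamma$. That exponent depends on the number of steps and not on $k$.

To keep it constant, $\alpha$ must grow in proportion to $\log T$. The MAGE experiments of Hayakawa et al. (2026) point in the same direction: for $\alpha=3,6,12$, MaskGIT's best reported FID occurs at $8$, $16$ and $64$ steps. Those data are outside our model, so the comparison is only qualitative.

## 6 Related work

**Bias of confidence-based sampling.** The closest work is Hayakawa et al. (2026), from which we take the samplers and the implicit temperature. He et al. (2026) refine the one-round approximation by conditioning on the competing score threshold, following Rosén (1972). We use that device in Appendix B.6. Both approximations concern a fixed sampler state. Jeon et al. (2026) and Han (2026) prove sharpening results for remasking without Gumbel noise on product distributions, and the former also treat non-overlapping sequences. Fang et al. (2026) bound the output entropy of confidence-gated decoders. To our knowledge, worst-case amplification rates have not been determined before.

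**Order and error accumulation.** Zhang et al. (2026) decompose the reverse KL error along the generation order. Shi et al. (2026) observe on images that scattered orders, including frozen ones, spread an injected error less than scan orders do. Theorem 4 gives distribution-free guarantees of this kind, and shows that a frozen order cannot have them uniformly over the data.

**Techniques.** Combining chaining with information inequalities is due to Asadi et al. (2018), in the study of generalization. We apply the idea to dyadic prefixes of a sampling trajectory. Theorem 5(2) adapts the probabilistic construction of averaging samplers (see Zuckerman, 1997). With a Dirichlet prior, tempered sampling is a nonlinear Pólya urn. The differential-equation method for such urns and their tendency towards monopoly are classical (Hill et al., 1980; Pemantle, 2007). Theorem 6 applies that method to MaskGIT's competitive selection, uniformly in $k$.

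## 7 Conclusion

Feedback through the denoiser amplifies MaskGIT's implicit temperature. The worst-case factor is logarithmic for unigram statistics and polynomial for longer windows. A suitable random order makes it logarithmic for any fixed window length, and no CTS order does better.

Theorems 2, 4 and 5 assume one token per step and constant $\alpha$, and we have not optimized the dependence on $r$. At commonly used values of $\alpha$ the worst-case error is already of constant order, so these results describe scaling and do not certify existing systems. Theorem 6 covers parallel sampling only for exchangeable data. A distribution-free parallel theory would also have to control the factorization error.

## Appendix A: Auxiliary results

We use three standard facts.

- **Gumbel-top-$k$** (Kool et al., 2019). Given the proposals, MaskGIT selects positions successively without replacement, with weights $p_i(x_i)^a$.
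- **Hoeffding's inequality** (Hoeffding, 1963). The mean of $m$ independent $[0,1]$-valued variables exceeds its expectation by $u$ with probability at most $e^{-2mu^2}$. The same holds for the lower tail and for sampling without replacement.
- **Subgaussian transport** (Vershynin, 2018, §§2.5–2.6; Boucheron et al., 2013, Lemma 4.18). The quantity $\|Z\|_{\psi_2}=\inf\{s:\mathbb E_Qe^{Z^2/s^2}\le2\}$ is a norm. It is at most $Cs$ if $Q(|Z|>u)\le2e^{-u^2/s^2}$ for all $u$, or if $\mathbb E_Qe^{Z^2/s^2}\le9$. Moreover,
$$|\mathbb E_PZ-\mathbb E_QZ|\le C\|Z\|_{\psi_2}\sqrt{D_{\rm KL}(P\|Q)}.\tag{1}$$

**Lemma 7 (Size of one step).** *From any state, one step of MaskGIT, Moment or Temp has KL divergence at most $5\delta^2$ from one step of Random. Also, every distribution $p$ on $\mathcal S$ satisfies $D_{\rm KL}(p^{[1+a]}\|p)\le5\delta^2$ and $\mathbb E_p(p^{[1+a]}/p)^2\le e^{9\delta^2}$.*

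*Proof.* Let $Y\ge0$ under a finitely supported law $\mu$. Put $\mu_s\propto e^{-sY}\mu$ and $\psi(s)=\log\mathbb E_\mu e^{-sY}$. The derivative of $\mathbb E_{\mu_s}Y^2$ is $-\operatorname{Cov}_{\mu_s}(Y,Y^2)\le0$. Hence $\psi''(s)=\operatorname{Var}_{\mu_s}Y\le\mathbb E_\mu Y^2$ for $s\ge0$, and
$$D_{\rm KL}(\mu_a\|\mu)=\int_0^as\psi''(s)\,ds\le\tfrac{a^2}2\mathbb E_\mu Y^2,\qquad\log\mathbb E_\mu\Big(\frac{\mu_a}\mu\Big)^2=\psi(2a)-2\psi(a)\le a^2\mathbb E_\mu Y^2.\tag{2}$$
For $Y=-\log p(x)$ with $x\sim p$, we have $\mathbb P(Y>t)\le Se^{-t}$. Therefore $\mathbb EY^2\le\log^2S+2\log S+2\le9\log^2S$. This proves the claims about $p^{[1+a]}$ and Temp.

For Moment, apply (2) to Random's joint law of $(i,x_i)$, with $Y=-\log p_i(x_i)$. For MaskGIT, condition on all proposals and apply (2) to the uniform law of $i$. Then average over the proposals and use data processing. ∎

Let $u_\theta$ put mass $\theta$ on the token $0$ and spread the rest evenly over the other tokens. Put $\bar\delta=\min\{1,\delta\}$.

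**Lemma 8 (Direction of one step).** *Consider MaskGIT or a tempered CTS sampler, conditioned on the history and the selected position $i$.*

1. *If $p_i=u_\theta$ with $\theta\in[2/3,5/6]$, the token $0$ has probability at least $\theta$. Its probability is at least $\theta+\bar\delta/30$ for tempered CTS, and also for MaskGIT if another masked position has marginal $u_\theta$.*
2. *If $p_i$ has two-point support, each token probability differs from that under $p_i$ by at most $a$.*

*Proof.* The token law is proportional to $p_i(x)\rho(p_i(x)^a)$. Here $\rho(w)=w$ for CTS, and $\rho(w)=\mathbb E[w/(w+\Sigma)]$ for MaskGIT, where $\Sigma=\sum_{j\ne i}p_j(x_j)^a$ is formed from independent proposals. In both cases,
$$w'/w\le\rho(w')/\rho(w)\le1\qquad\text{for }0<w'\le w.\tag{3}$$

For part 1, take $w=\theta^a$ and $w'=((1-\theta)/(S-1))^a$, so that $w'/w\le(2S-2)^{-a}\le e^{-\delta}$. With $R=\rho(w')/\rho(w)$, the token $0$ has probability
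$$\frac\theta{\theta+(1-\theta)R}\ge\theta+\theta(1-\theta)(1-R).$$
For CTS, $R\le e^{-\delta}$. For MaskGIT under the extra assumption, $\Sigma\ge w'$, so $\frac{w'}w\frac{w+\Sigma}{w'+\Sigma}\le\frac12(1+e^{-\delta})$. In either case $1-R\ge\bar\delta/4$, and $\theta(1-\theta)\ge5/36$.

For part 2, let $s\ge0$ be the log-odds of the likelier token. By (3), its new log-odds lie in $[s,(1+a)s]$. Its probability thus changes by at most $ase^{-s}\le a$. ∎

**Lemma 9 (Chaining along a trajectory).** *Let $A_0,\dots,A_J\in[0,1]^d$ be adapted to a filtration $(\mathcal G_j)$, and let $K_j$ be the KL divergence of $P$ from $Q$ on $\mathcal G_j$. Let $\Omega_j\in\mathcal G_j$ be possibly empty events such that $\|A_j-A_{j-1}\|_1\mathbf 1_{\Omega_j^c}$ has $\psi_2$-norm at most $s_j$ under $Q$. Then the $W_1$ distance between the laws of $A_J$ under $P$ and $Q$ is at most*
$$d\sqrt{K_0}+C\sum_{j=1}^Js_j\sqrt{K_j}+d\sum_{j=1}^J\big(P(\Omega_j)+Q(\Omega_j)\big).$$

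*Proof.* For a 1-Lipschitz $g$, write $g(A_J)=g(A_0)+\sum_j(g(A_j)-g(A_{j-1}))$. The first term has oscillation at most $d$, so Pinsker's inequality applies to it. Apply (1) on $\mathcal G_j$ to the $j$-th increment times $\mathbf 1_{\Omega_j^c}$, and bound that increment by $d$ on $\Omega_j$. Kantorovich duality completes the proof. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Independently of the sampler, draw $D$ uniform times in $[0,1]$, and let step $m$ occur at the $m$-th smallest. Let $\mathcal G(t)$ be generated by all these times and by the steps taken up to time $t$. The expected number of such steps is $Dt$, so the KL divergence on $\mathcal G(t)$ is at most $\kappa Dt$.

Under Random, the output has law $q$ and is independent of the uniform order. Hence the positions have i.i.d. uniform reveal times, independent of the output.

Split the windows into $r$ classes by their starting index modulo $r$. Class $\ell$ consists of $n_\ell$ disjoint windows. Let $F_\ell$ be the mean of $f_i$ over this class. Let $A_\ell(t)$ be the mean over its windows that are fully revealed at time $t$, or $0$ if there are none.

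Under Random, these windows form a uniform subset of size $M\sim\operatorname{Bin}(n_\ell,t^r)$. For $0\le u\le1$, Hoeffding's inequality gives
$$Q(|A_\ell(t)-F_\ell|>u)\le2\mathbb Ee^{-2Mu^2}\le2\exp\big(-n_\ell t^r(1-e^{-2u^2})\big)\le2e^{-n_\ell t^ru^2/2}.$$
For $u>1$ the probability is zero. Thus $A(t)=\sum_\ell(n_\ell/n)A_\ell(t)$ satisfies $A(1)=F$ and
$$\|A(t)-F\|_{\psi_2}\le C\sum_\ell\frac{\sqrt{n_\ell}}{n\,t^{r/2}}\le C\sqrt{\frac r{Dt^r}}.$$

Apply Lemma 9 at the times $t_j=2^{(j-J)/r}$, with $J=\lceil\log_2D\rceil$ and empty $\Omega_j$. The resulting bound is
$$\sqrt{\kappa D^{1-1/r}}+C\sqrt{r\kappa}\sum_{j=1}^Jt_j^{-(r-1)/2}.$$
For $r=1$ the sum equals $J$. For $r\ge2$ it is geometric with ratio at least $2^{1/4}$, so it is at most $CD^{(r-1)/2r}$. For $d$ statistics, use the vector of their estimators and the triangle inequality for $\|\cdot\|_{\psi_2}$. ∎

### B.2 Proof of Theorem 2

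The upper bound follows from $\mathcal E_r\le1$ and Proposition 1, since Lemma 7 and the chain rule give $\kappa=5\delta^2$.

For the lower bounds, write $P$ for the sampler and $Q$ for Random. We use the following observation: if $h_i:\mathcal S\to[0,1]$, then
$$\frac1{rn}\sum_{i=1}^Dh_i(x_i)\ \text{ is an $r$-gram statistic}.\tag{4}$$
Indeed, assign position $i<n$ to window $i$ and the last $r$ positions to window $n$.

**The logarithmic lower bound.** This argument applies to MaskGIT and to every tempered CTS sampler. Let $h=1/12$. Draw $\theta$ uniformly from $[\frac34-h,\frac34+h]$, and draw the tokens independently from $u_\theta$.

Let $M_m$ and $V_m$ be the posterior mean and variance of $\theta$ after $m$ steps, computed under $q$. Every masked marginal is $u_{M_m}$. If $y_{m+1}$ indicates that the next token is $0$, Bayes' rule gives
$$M_{m+1}-M_m=\frac{V_m}{M_m(1-M_m)}(y_{m+1}-M_m).$$
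Put $\Delta_m=\mathbb E_PM_m-\frac34$. By Lemma 8,
$$\Delta_{m+1}-\Delta_m\ge c\bar\delta\,\mathbb E_PV_m\qquad(0\le m\le D-2).\tag{5}$$

We claim that
$$|M_m-\tfrac34|\le\tfrac{7h}8\quad\Longrightarrow\quad V_m\ge\frac c{m+1}.\tag{6}$$
The posterior density is $e^{-U}$ with $U''\le36m$. Take a point at distance at least $h/16$ from the endpoints, and a direction in which the derivative of $U$ is nonpositive. Moving up to $h/(16\sqrt{m+1})$ in that direction raises $U$ by at most $1$. Since the total mass is one, the density at the point is at most $C\sqrt{m+1}$.

If $\sqrt{2V_m}>h/16$, then (6) is immediate. Otherwise the interval $M_m\pm\sqrt{2V_m}$ consists of such points, and it has mass at least $1/2$ by Chebyshev's inequality. Hence $1/2\le C\sqrt{V_m(m+1)}$, which proves (6).

The posterior mean increases with the number of zeros. The next token is $0$ with probability at least $M_m$ under $P$, and exactly $M_m$ under $Q$. By induction, we can couple the runs so that $y_m^P\ge y_m^Q$ for all $m$. Then $\mathbb E|M_m^P-M_m^Q|=\Delta_m$.

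Jensen's inequality gives $\mathbb E|M_m^Q-\frac34|\le h/2$. Applying Markov's inequality at the levels $3h/4$ and $h/8$,
$$P\big(|M_m-\tfrac34|\le\tfrac{7h}8\big)\ge\tfrac13-8\Delta_m/h.$$
By (5) and (6), the nondecreasing sequence $\Delta_m$ gains at least $c\bar\delta/(m+1)$ whenever $\Delta_m\le h/48$. Thus $\Delta_m\ge c\min\{1,\bar\delta\log(m+1)\}$ for $m\le D-1$. The fraction $F_0$ of zeros in the output therefore satisfies
$$\mathbb E_PF_0-\mathbb E_QF_0\ge\frac1D\sum_{m=0}^{D-1}\Delta_m\ge c\min\{1,\delta\log D\}.\tag{7}$$
By (4), $\mathcal E_r\ge\frac cr\min\{1,\delta\log D\}$ for every $r$.

**The polynomial lower bound.** Let $r\ge2$. The logarithmic bound suffices if $\delta>1/\log D$ or if $D$ is below an absolute constant. So assume that $D$ is large and $\delta\le1/\log D$. Set
$$L=\Big\lfloor\tfrac1{1000}\min\{D^{1-1/r},\delta^{-2}\}\Big\rfloor,\qquad\epsilon=\frac1{100\sqrt L}.$$
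Under our assumptions, $L\to\infty$ uniformly as $D\to\infty$.

Reserve $B=\lfloor D/2r\rfloor$ disjoint blocks of $r$ consecutive positions, and call the others *signal positions*. Draw a uniform bit $z$. Given $z$, draw independently:

- each signal token from $u_{\theta_z}$, where $\theta_z=\frac34+(2z-1)\epsilon$;
- each block uniformly from the binary strings of parity $z$.

Every sequence in the support determines $z$. The number of odd blocks divided by $n$ is an $r$-gram statistic equal to $(B/n)z$, and $B/n\ge1/(4r)$. It is thus enough to bound $\mathbb E_Pz-\frac12$ from below.

Let $\pi_m$ be the posterior probability of $z=1$ after $m$ steps, so that $\pi_0=\frac12$ and $\pi_D=z$. Condition on the history and the next selected position. There are three cases.

- A block position that does not complete its block leaves $\pi_m$ unchanged.
- The first position to complete a block has marginal probabilities $\pi_m$ and $1-\pi_m$, and it reveals $z$. By Lemma 8(2), the expected increment is at least $-a$. This happens exactly once, and $\pi_m$ is constant afterwards.
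- A signal position has marginal $u_{\bar\theta}$, where $\bar\theta=\pi_m\theta_1+(1-\pi_m)\theta_0$, and
$$\pi_{m+1}-\pi_m=\frac{2\epsilon\,\pi_m(1-\pi_m)}{\bar\theta(1-\bar\theta)}(y_{m+1}-\bar\theta).\tag{8}$$
By Lemma 8(1), the expected increment is nonnegative.

For $m<L$, let $G_m$ be the event that $\pi_m\in[0.4,0.6]$ and step $m+1$ selects a signal position. Other signal positions are still masked at that time. So on $G_m$, the expected increment is at least $c\delta\epsilon$.

We bound the probability of $G_m$ under $Q$ first. Some block is completed within $L$ steps with probability at most $B(L/D)^r\le10^{-6}$. Until a block is completed, $\pi_m$ equals the posterior given the revealed signal tokens alone. Indexed by the number of those tokens, this posterior is a martingale with increments at most $3\epsilon$, by (8). By Kolmogorov's maximal inequality, it leaves $[0.4,0.6]$ within $L$ tokens with probability at most $900\epsilon^2L=0.09$. Step $m+1$ selects a signal position with probability at least $1/2$. Hence $Q(G_m)\ge0.4$.

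By Lemma 7 and Pinsker's inequality, the first $L$ steps of $P$ and $Q$ differ in total variation by at most $\sqrt{5\delta^2L/2}\le0.05$. So $P(G_m)\ge1/3$. Summing the increments and using $a\le2\delta$, we obtain for large $D$
$$\mathbb E_Pz-\tfrac12\ge c\delta\epsilon L-a\ge c'\delta\sqrt L\ge c''\min\{1,\delta\Lambda_r(D)\}.\tag{9}$$
∎

### B.3 Proof of Corollary 3

If $\alpha_D/\log D\to\infty$, apply Proposition 1 to the $S$ token frequencies. The histograms become close in $W_1$, uniformly in $q$, and $H$ is uniformly continuous on the simplex.

Otherwise, $\delta\log D$ is bounded below along a subsequence. Use the data and the coupling that gave (7). Then $F_0^P\ge F_0^Q$, and $\mathbb E(F_0^P-F_0^Q)$ is bounded away from zero.

Every histogram satisfies $H(\hat\theta)\le H(u_{F_0})$. Under $Q$, the law of large numbers shows that the gap tends to zero in mean, and that $F_0^Q\ge2/3$ with probability tending to one. On $[2/3,1)$, the derivative of $\theta\mapsto H(u_\theta)$ is at most $-\log2$. The expected sentence entropy therefore drops by at least $(\log2)\,\mathbb E(F_0^P-F_0^Q)-o(1)$. ∎

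### B.4 Proof of Theorem 4

Part 1 is the logarithmic lower bound of Appendix B.2. For the other parts, let $Q$ be the untempered sampler with the same selection rule.

**Part 2.** Let $\sigma$ be the permutation of the windows. Put $m_j=\min\{2^j,n\}$ for $0\le j\le\lceil\log_2n\rceil$. Let $\mathcal G_j$ be generated by $\sigma$ and the tokens in its first $m_j$ windows, and let $A_j$ be the mean of $f_i$ over those windows.

Lemma 7 gives $K_j\le5\delta^2rm_j$. Under $Q$ the output is independent of $\sigma$, so Hoeffding's inequality gives $\|A_j-F\|_{\psi_2}\le C/\sqrt{m_j}$. Each of the $O(\log D)$ terms in Lemma 9 is thus at most $C\sqrt r\,\delta$.

Since $\sigma$ is $\mathcal G_0$-measurable, the test function in that lemma may depend on $\sigma$. The same bound therefore holds for the average over $\sigma$ of the conditional $W_1$ distance.

**Part 3.** The upper bound follows from Lemma 7, the chain rule and Pinsker's inequality.

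For the lower bound, part 1 again lets us assume that $D$ is large and $\delta\le1/\log D$. Use the polynomial construction with $L=\lfloor\min\{D,\delta^{-2}\}/1000\rfloor$ and $\lfloor D/2\rfloor$ signal positions. Make each remaining position a block of length one, so that it holds $z$. For a fixed order, take the signal positions to be those that come first.

While $m<L$ and $\pi_m\in[0.4,0.6]$, each rule selects a signal position. For the greedy rules, this is because signal positions have top probability at least $2/3$ and margin at least $1/3$, while the others have at most $0.6$ and $0.2$. The maximal inequality gives $Q(G_m)\ge0.91$.

The argument for (9) now yields $\mathbb E_Pz-\frac12\ge c\min\{1,\delta\sqrt D\}$. Apply (4) to the number of ones at the non-signal positions. ∎

### B.5 Proof of Theorem 5

**Part 1.** Write $\star$ for the symbol $S-1$, and let $u'_\theta$ be the analogue of $u_\theta$ on the other symbols. Put $m=\lfloor D/2\rfloor$ and $\eta=\delta/22$. Let $\lambda$ be the law of the set of the first $m$ positions in the order, so that $H(\lambda)\le b$.

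Let $q_0=(u'_{3/4})^{\otimes D}$. For an $m$-set $I$, let $E_I$ be the event that $I$ contains at least $(\frac34+\eta)m$ zeros. Then $0<q_0(E_I)\le e^{-2m\eta^2}$. Let $q^I$ draw $\boldsymbol x_I$ from $q_0(\cdot|E_I)$ and put $\star$ everywhere else. Take
$$q=0.9\,q_0+0.1\sum_I\lambda(I)\,q^I.$$

Suppose that no star has appeared yet. Each component consistent with the history predicts either $\star$ or some $u'_\theta$ with $\theta\ge3/4$, because $E_I$ is increasing in the zeros. After tempering, the odds of $0$ against the other non-star symbols are at least $3(3(S-2))^a\ge3e^\delta$. The next token is therefore $0$ or $\star$ with probability at least
$$\frac3{3+e^{-\delta}}\ge\frac34+2\eta.$$
Let $I$ be the set revealed in the first $m$ steps. By stochastic domination and Hoeffding's inequality, with probability at least $1-e^{-2m\eta^2}$, either a star has appeared or $E_I$ holds.

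If $E_I$ holds and there is no star, only $q_0$ and $q^I$ are consistent with the history. The posterior odds of $q^I$ are then at least $\lambda(I)e^{2m\eta^2}/9$. By Markov's inequality, $\lambda(I)\ge e^{-100b}$ with probability at least $0.99$.

For small $c$, our assumption gives $2m\eta^2\ge100b+\log900$, so these odds are at least $100$. Tempering only raises the largest probability. The next token is thus $\star$ with probability at least $0.99$.

Altogether, the output contains a star with probability at least $0.97$, compared with $0.1$ under $q$. Any sequence in the support that contains a star contains exactly $D-m\ge D/2$ of them. The mean star frequency therefore shifts by at least $0.87/2>2/5$.

**Part 2.** Put $R=8D^4e^{9\delta^2D}$. For $y\in[0,1]^n$ and a permutation $\sigma$, let $Z_m(y,\sigma)$ be the mean of $y_{\sigma(1)},\dots,y_{\sigma(m)}$ minus the mean of $y$. For uniform $\sigma$, integrating Hoeffding's bound gives $\mathbb Ee^{mZ_m^2}\le3$.

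Draw a list of $\lceil R^2D^2\rceil$ independent uniform permutations. For fixed $(y,m)$, the list average of $\min\{e^{mZ_m^2},R\}$ exceeds $4$ with probability at most $e^{-2D^2}$. There are at most $D(D+1)^D<e^{2D^2}$ pairs with $y\in\{0,1/D,\dots,1\}^n$ and $m\le n$. Hence some list has all these averages at most $4$.

Run the window order with $\sigma$ uniform on that list. Its entropy is at most $C(\delta^2D+\log D)$. Round each $f_i$ to a multiple of $1/D$, which changes $W_1$ by at most $2/D$.

In the notation of Appendix B.4, put $\zeta_j=m_{j-1}(A_j-A_{j-1})^2/4$. Then
$$\zeta_j\le\max\{m_jZ_{m_j}^2,\ m_{j-1}Z_{m_{j-1}}^2\},$$
where $y$ is the vector of window values of the output. Under $Q$ this vector is independent of $\sigma$, so $\mathbb E_Q\min\{e^{\zeta_j},R\}\le8$.

Take $\Omega_j=\{e^{\zeta_j}>R\}$ in Lemma 9. Then $s_j\le C/\sqrt{m_j}$ and $Q(\Omega_j)\le8/R$. Iterating Lemma 7 gives $\mathbb E_Q(dP/dQ)^2\le e^{9\delta^2D}$, so Cauchy–Schwarz gives $P(\Omega_j)\le D^{-2}$. Lemma 9 now yields the claim. ∎

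### B.6 Proof of Theorem 6

In this proof, constants may depend on $S$ and $\nu$, and norms are $\ell_1$. The assumptions imply $a\to0$, so we may take $\delta\le1$.

Let $A_j$ be the histogram after $j$ rounds. Let $p_j$ be the common marginal of the masked positions, which is the posterior mean of $\theta$. The posterior has bounded density with respect to the corresponding Dirichlet posterior, under which $\mathbb E\|\theta-A_j\|^2\le C/(jk)$. Hence, for $j\ge1$,
$$\|p_j-A_j\|\le C/\sqrt{jk}.\tag{10}$$

**Step 1: One round.** Let $Z$ be the histogram of the $k$ tokens kept in round $j+1$. We claim that, conditionally on the past,
$$\|\mathbb EZ-p_j^{[1+a]}\|\le\frac{Ca}{T-j},\qquad\mathbb E\|Z-\mathbb EZ\|^2\le\frac Ck.\tag{11}$$
In the last round all proposals are kept, and (11) is immediate. For the other rounds, write $p=p_j$, $N=(T-j)k$, $s=k/N$ and $w_x=p(x)^a$.

MaskGIT keeps the $k$ smallest of the i.i.d. clocks $e^{-\xi_i}/w_{x_i}$, where $e^{-\xi_i}$ is standard exponential. Let $\Theta$ be the $k$-th smallest of $N-1$ such clocks, and put $Y=1-e^{-\Theta}$. Then
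$$\mathbb EZ(x)=s^{-1}p(x)\,\mathbb E\big[1-(1-Y)^{w_x}\big].$$
For $w\in(0,1]$, the power series of $1-(1-Y)^w$ has nonnegative coefficients summing to one. Therefore
$$0\le1-(1-Y)^w-wY\le(1-w)Y^2.$$
In particular, the distribution function $G$ of a clock satisfies $G(\Theta)\ge Y\sum_xp(x)^{1+a}\ge e^{-\delta}Y$. Since $G(\Theta)\sim\operatorname{Beta}(k,N-k)$, we get $\mathbb EY^2\le2e^2s^2$.

Also $\sum_xp(x)(1-w_x)\le aH(p)\le\delta$. So the probability vector $\mathbb EZ$ is a multiple of $p^{1+a}$ plus a nonnegative vector of mass at most $2e^2\delta s$. This proves the first part of (11).

Resampling one proposal and its noise changes each token count by at most one. It does so only if that position is kept before or after resampling, which has probability at most $2s$. The Efron–Stein inequality gives $\operatorname{Var}(kZ(x))\le Ns=k$, proving the second part.

**Step 2: The limiting flow.** Uniformly on the simplex,
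$$p^{[1+a]}=p+a\,v(p)+O(a^2),\qquad v(p)(x)=p(x)\big(\log p(x)+H(p)\big).$$
The field $v$ has modulus of continuity $Cu\log(e^2/u)$. By Osgood's uniqueness criterion, the equation $\dot\theta=v(\theta)$ has a unique solution in the simplex from each starting point. Differentiation shows that this solution is $\theta(\tau)=\theta(0)^{[e^\tau]}$.

We have $A_{j+1}=A_j+(Z-A_j)/(j+1)$. By (10) and (11), the conditional mean of $Z-A_j$ is
$$a\,v(A_j)+O\big(j^{-1/4}+a^2+a/(T-j)\big).$$
Fix $j_0\ge1$. Summing, and applying Doob's inequality to the martingale part, gives
$$A_j=A_{j_0}+\sum_{l=j_0}^{j-1}\frac{a}{l+1}v(A_l)+R_j,\qquad\mathbb E\max_{j_0\le j\le T}\|R_j\|\le C\big(j_0^{-1/4}+a^2\log T+a\big).\tag{12}$$
The total time $\tau=\sum_{l=j_0}^{T-1}a/(l+1)$ tends to $\log\gamma$.

Consider any sequence of paths obeying the recursion in (12), with bounded total time, $a\to0$ and $\max_j\|R_j\|\to0$. The linear interpolations of $A_j-R_j$, with time steps $a/(l+1)$, are uniformly Lipschitz. Every subsequential limit solves $\dot\theta=v(\theta)$. By Arzelà–Ascoli and uniqueness, $\|A_T-A_{j_0}^{[e^\tau]}\|\to0$ along any such sequence. Markov's inequality applied to (12) therefore gives
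$$\lim_{j_0\to\infty}\limsup\ \mathbb E\big\|A_T-A_{j_0}^{[\gamma]}\big\|=0.\tag{13}$$
For the histograms $A'_j$ of Random, the same calculation with $a=0$ gives
$$\mathbb E\|A'_T-A'_{j_0}\|\le Cj_0^{-1/4}.\tag{14}$$

**Step 3: The first rounds.** We show that $W_1(A_{j_0},A'_{j_0})\to0$ for fixed $j_0$. By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant.

If $k\to\infty$, induction on $j$ using (10) and (11) shows that both histograms converge in probability to the mean of $\nu$.

If $k$ is constant, condition on the proposals of a round and apply (2) to each of its $k$ successive selections. Each costs at most $\frac{a^2}{2(N-k)}\sum_i\log^2p(x_i)$ in KL divergence. Since $N\ge2k$, a round costs at most $9k\delta^2$. The first $j_0$ rounds thus become close in total variation.

Combining this with (13), (14) and the uniform continuity of $p\mapsto p^{[\gamma]}$ proves the theorem for constant $\alpha$.

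**Step 4: The linear schedule.** Fix $\epsilon\in(0,1)$ and stop both runs after $\lfloor(1-\epsilon)T\rfloor$ rounds. The remaining rounds change each histogram by at most $2\epsilon+o(1)$.

Before stopping, round $j$ uses $a_j=a/(1-j/T)\le a/\epsilon$, so Steps 1–3 apply with constants depending on $\epsilon$. The total time is
$$\sum_{j_0<j\le(1-\epsilon)T}\frac{a_j}j=a\sum_{j_0<j\le(1-\epsilon)T}\Big(\frac1j+\frac1{T-j}\Big)\longrightarrow\log\gamma.$$
Letting $\epsilon\to0$ completes the proof. ∎
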